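# The longest trajectories of the generalised Oja subspace flow

Claude

*Autonomous unpublished manuscript*

**Abstract—** The minor subspace flow of Webers and Manton generalises Oja's flow to indefinite symmetric matrices. This paper asks how far its solutions can travel before they converge. For every symmetric matrix, the worst-case length of a trajectory starting arbitrarily close to the origin is found exactly: it is a weighted sum of perimeters of ellipses whose semi-axes are determined by the eigenvalues. For an arbitrary $n\times p$ initial matrix $X_0$, the length exceeds this value by at most $3\sqrt{np}\,\|X_0\|_2$. No eigenvalue gap is assumed, and the bound is polynomial in the dimension, whereas the general bound for polynomial gradient flows is exponential. For $X_0$ of full rank, the column space turns through a total angle of at most $p(n-p)\pi/2$, which is sharp when the eigenvalues are distinct.

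**Keywords—** Eigenvalues and eigenfunctions, Gradient flows, Matrix factorisation, Principal angles, Signal subspaces, Trajectory length

## I. INTRODUCTION

Invariant subspaces of a symmetric matrix $C\in\mathbb R^{n\times n}$ can be computed by following a gradient flow. Building on [2], Webers and Manton [1] studied the cost function

$$f(X)=\tfrac12\operatorname{tr}\{X^TCX\}+\tfrac{\mu}{4}\|I-X^TX\|_F^2$$

on $\mathbb R^{n\times p}$, where $\mu>0$, and its negative gradient flow

$$\dot X=-CX+\mu X(I-X^TX).\tag{1}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_1,\dots,u_n$, and put

$$\gamma_k=\sqrt{\max(1-\lambda_k/\mu,\,0)},\qquad \gamma_{n+1}=0 .$$

The matrices $[\gamma_1u_1\ \cdots\ \gamma_pu_p]V$ with $V$ orthogonal minimise $f$. It was shown in [1] that (1) is Oja's flow [3], [4] in other coordinates when $\mu>\lambda_n$, and that this correspondence breaks down for smaller $\mu$. The flow (1) is also the gradient flow of symmetric low-rank matrix factorisation, whose equilibria and stability are analysed in [5].

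Because the minima are not isolated, convergence to a single point was only conjectured in [1]. It follows from Łojasiewicz's theorem [6], by which the length

$$L(X_0)=\int_0^\infty\|\dot X\|_F\,dt,\qquad X(0)=X_0,$$

is finite. The question considered here is how large $L(X_0)$ can be.

General results give limited information. The length is bounded on bounded sets of initial conditions [7]. D'Acunto and Kurdyka [8] gave an explicit bound for polynomial gradient trajectories in a ball. For a quartic in $np$ variables it contains the factor $8^{np-1}+2\cdot 9^{np-2}$. The estimates of Gupta, Balakrishnan and Ramdas [9] rely on convexity-type conditions, linear convergence or a Polyak–Łojasiewicz inequality, and do not cover passages near saddle points. The function $f$ can have exponentially many distinct saddle values.

The answer is expressed through the length of a quarter ellipse,

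$$\ell(a,b)=\int_0^{\pi/2}\sqrt{a^2\sin^2\phi+b^2\cos^2\phi}\;d\phi .$$

The main result is that, for every symmetric $C$ and every $\mu>0$,

$$\limsup_{X_0\to0}L(X_0)=L^*:=\sum_{k:\ \gamma_k>\gamma_{k+1}}\min(k,p)\,\ell(\gamma_k,\gamma_{k+1}),\tag{2}$$

and that every initial condition satisfies

$$L(X_0)\le L^*+\sqrt n\,\|X_0\|_F+2p\,\|X_0\|_2 .\tag{3}$$

Here $\|\cdot\|_2$ is the spectral norm. Note that $L^*\le\frac\pi2np\,\gamma_1$, however close together the eigenvalues are, and that the last two terms of (3) total at most $3\sqrt{np}\,\|X_0\|_2$.

The closest earlier argument is due to Knyazev and Neymeyr [10]. They used Temple's inequality to compare the Rayleigh quotient flow of one unit vector, within one spectral gap, with a circular arc. The idea of bounding a length by the slowest possible descent also underlies [8]. The proof below applies this idea separately to each eigenvalue of a residual matrix, using an inequality of Temple type that remains valid in the indefinite case.

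It will also be shown that the coefficient $\sqrt n$ in (3) is asymptotically optimal for fixed $p$. Finally, the corresponding problem is solved for Oja's flow with orthonormal initial conditions.

## II. COST FUNCTION

### A. Properties of the flow

Only two standing assumptions are needed.

A1. The scalar $\mu$ is positive and $1\le p\le n$.

A2. The matrix $C$ is real and symmetric. Its eigenvalues may be repeated or equal to $\mu$.

Let $A=I-C/\mu$, with eigenvalues $a_k=1-\lambda_k/\mu$ in decreasing order, and let $m$ be the number of positive ones. Write $\max(A,c)$ for the matrix with eigenvectors $u_k$ and eigenvalues $\max(a_k,c)$, and put $A_+=\max(A,0)$. The positive semidefinite order is denoted by $\preceq$. Define

$$P=XX^T,\qquad R=A-P .$$

Then $f(X)=\frac\mu4\|R\|_F^2+\text{const}$. The sublevel sets of $f$ are compact, so solutions exist for all $t\ge0$. Rescaling time by $\mu$ does not change lengths and gives

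$$\dot X=RX,\qquad \dot P=RP+PR=AP+PA-2P^2 .\tag{4}$$

This time scale is used from now on. The Riccati equation in (4) has the classical solution (compare [4])

$$P(t)=YN^{-1}Y^T,\qquad Y(t)=e^{At}X_0,\qquad N(t)=I+2\int_0^tY^TY\,ds,\tag{5}$$

as differentiation confirms. A standard comparison argument gives upper bounds for $P$.

**Lemma 1:** Let $\delta=\|X_0\|_2$ and $\varepsilon(t)=\delta^2/(1+2\delta^2t)$.

(a) If $c\ge0$ and $P(0)\preceq\max(A,c)$, then $P(t)\preceq\max(A,c)$ for all $t\ge0$.

(b) $P(t)\preceq A_++\varepsilon(t)I$ for all $t\ge0$.

*Proof:* Let $H(t)$ be the claimed upper bound. It commutes with $A$, and $H(0)\succeq P(0)$. It also satisfies $\dot H\succeq2H(A-H)$. In (a) this holds because $H\succeq0$ and $A-H\preceq0$. In (b) it holds because $H\succeq\varepsilon I$, $A-H\preceq-\varepsilon I$ and $\dot\varepsilon=-2\varepsilon^2$.

With $\Delta=H-P$ and $G=A-H-P$, it follows that $\dot\Delta\succeq G\Delta+\Delta G$. Let $\dot\Psi=G\Psi$ and $\Psi(0)=I$. Then $\Psi^{-1}\Delta\Psi^{-T}$ has a positive semidefinite derivative, so $\Delta(t)\succeq0$. □

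Thus the compact set

$$\Omega=\{X: XX^T\preceq A_+\}$$

is forward invariant, attracts every solution and contains every critical point.

### B. Eigenvalues of the residual

Let $\rho_1(t)\ge\dots\ge\rho_n(t)$ be the eigenvalues of $R(t)$, with orthonormal eigenvectors $v_i(t)$. For $p=1$ the $\rho_i$ are Jacobi's elliptic coordinates of the point $X$.

The matrix $R(t)$ is symmetric and analytic in $t$. By Rellich's theorem [11, Ch. II, §6], its eigenvalues and orthonormal eigenvectors have analytic parametrisations. After ordering, the $\rho_i$ are continuous, and the $\rho_i$ and $v_i$ are piecewise analytic. Relations involving their derivatives are understood to hold for almost all $t$. Put

$$y_i=\|X^Tv_i\|,\qquad s_i=|\rho_i|\,y_i,\qquad \nu(\rho)=\min\big(p,\ \#\{k:a_k>\rho\}\big).$$

**Lemma 2:** Each $\rho_i$ keeps its sign, $|\rho_i|$ is nonincreasing, $\rho_i\le a_i$, and

$$\dot\rho_i=-2\rho_iy_i^2,\qquad s_i^2=\tfrac12|\rho_i\dot\rho_i|,\qquad \|\dot X\|_F^2=\sum_is_i^2 .\tag{6}$$

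Moreover, every Borel function $w\ge0$ satisfies

$$\sum_{i:\,\rho_i>0}\int_0^\infty w(\rho_i)\,|\dot\rho_i|\,dt\le\int_0^\infty\nu(\rho)\,w(\rho)\,d\rho .\tag{7}$$

*Proof:* By (4), $\dot\rho_i=-v_i^T(RP+PR)v_i=-2\rho_iy_i^2$. This linear equation gives the statements about sign and monotonicity. The expansion $\dot X=\sum_i\rho_iv_iv_i^TX$ has mutually orthogonal terms, which completes (6).

Since $P\succeq0$ has rank at most $p$, Weyl's inequalities [12] give $\rho_i\le a_i$, and $\rho_i\ge a_{i+p}$ when $i+p\le n$. Let $\rho>0$ differ from all eigenvalues of $A$, and let exactly $k$ of them exceed $\rho$. Then $\rho_i(t)=\rho$ forces $k-p<i\le k$. Hence at most $\nu(\rho)$ of the monotone functions $\rho_i$ ever take the value $\rho$. A change of variables gives (7). □

## III. UPPER BOUNDS FOR THE LENGTH

### A. An inequality across a spectral gap

By (6), $s_i=|\dot\rho_i|/(2y_i)$ whenever $y_i>0$. A lower bound for $y_i^2=v_i^TPv_i$ therefore converts (7) into a bound on length.

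**Lemma 3:** Let $c,\varepsilon\ge0$ and $0\preceq P\preceq\max(A,c)+\varepsilon I$. Let $v$ be a unit eigenvector of $A-P$ with eigenvalue $\rho$. Suppose that $c\le\beta<\rho<\alpha$ and that $A$ has no eigenvalue in $(\beta,\alpha)$. Then

$$v^TPv\ge\frac{(\alpha-\rho)(\rho-\beta)}{\rho+\varepsilon}.$$

*Proof:* The hypothesis persists when $\varepsilon$ is increased, so by continuity it suffices to treat $\varepsilon>0$. Adding $\varepsilon I$ to $A$, and $\varepsilon$ to $c,\beta,\rho,\alpha$, then reduces the claim to the case $\varepsilon=0$, $c>0$.

Let $H=\max(A,c)$. The matrix $Q=H^{-1/2}PH^{-1/2}$ satisfies $0\preceq Q\preceq I$. Hence $Q^2\preceq Q$, that is, $PH^{-1}P\preceq P$. Put $\kappa=\alpha\beta/\rho^2$. As $Pv=(A-\rho I)v$,

$$v^TPv\ge(1-\kappa)\,v^TPv+\kappa\,v^TPH^{-1}Pv=v^TF(A)v,$$

where

$$F(a)=(1-\kappa)(a-\rho)+\kappa\,\frac{(a-\rho)^2}{\max(a,c)} .$$

It remains to show that $F(a)\ge b:=(\alpha-\rho)(\rho-\beta)/\rho$ for all $a\notin(\beta,\alpha)$. For $a\ge c$ this follows from the identity

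$$F(a)=b+\frac{(a-\alpha)(a-\beta)}{a}.$$

For $a\le c$, the function $F$ agrees with the convex quadratic $q(a)=(1-\kappa)(a-\rho)+\kappa(a-\rho)^2/c$. Since $q(c)\ge b>0=q(\rho)$ and $c<\rho$, convexity gives $q(a)\ge q(c)\ge b$. □

Consider a finite set of *nodes* in $[0,\infty)$ containing $0$ and all positive eigenvalues of $A$. Between consecutive nodes $\beta<\alpha$ define

$$w(\rho)=\frac12\sqrt{\frac{\rho}{(\alpha-\rho)(\rho-\beta)}},\tag{8}$$

and set $w=0$ elsewhere. The substitution $\rho=\alpha\sin^2\phi+\beta\cos^2\phi$ gives

$$\int_\beta^\alpha w\,d\rho=\ell(\sqrt\alpha,\sqrt\beta).\tag{9}$$

If there are no further nodes, then $\int\nu w=L^*$. Times at which $\rho_i$ equals a node can be ignored below, because $\dot\rho_i=0$, and hence $s_i=0$, at almost all such times.

### B. Initial conditions in the attracting set

**Proposition 1:** If $X_0\in\Omega$, then $L(X_0)\le L^*$.

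*Proof:* By Lemma 1(a), $P\preceq A_+$ for all $t$. So $P$ vanishes on $\ker A_+$, while $R$ leaves the range of $A_+$ invariant and is positive semidefinite there. Eigenvectors with $\rho_i<0$ therefore lie in $\ker A_+$ and have $s_i=0$.

Take only $0$ and the positive eigenvalues of $A$ as nodes. For $\rho_i>0$, Lemma 3 with $c=\varepsilon=0$ gives $2w(\rho_i)y_i\ge1$, and hence $s_i\le w(\rho_i)|\dot\rho_i|$. Since $\|\dot X\|_F\le\sum_is_i$, the claim follows from (7) and (9). □

### C. Arbitrary initial conditions

Outside $\Omega$, the negative eigenvalues of $R$ contribute to the length. Their contribution has a bound that does not depend on $A$.

**Lemma 4:** The quantity $S_-=\big(\sum_{\rho_i<0}s_i^2\big)^{1/2}$ satisfies $\int_0^\infty S_-\,dt\le\sqrt n\,\|X_0\|_F$.

*Proof:* Let $d_i=a_i-\rho_i\ge0$. Taking traces gives $\sum_id_i=\|X\|_F^2$. Ky Fan's minimum principle [12] gives $\sum_{j\ge i}v_j^TAv_j\ge\sum_{j\ge i}a_j$. Since $v_j^TAv_j=\rho_j+y_j^2$,

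$$\sum_{j\ge i}y_j^2\ge\sum_{j\ge i}d_j\ge d_i .$$

Let $\rho_i<0$. Then $\rho_j\le\rho_i<0$ for all $j\ge i$, so $S_-\ge|\rho_i|\sqrt{d_i}$. By (6), $d_i$ is nonincreasing and $s_i^2=-\frac12|\rho_i|\dot d_i$. Omitting terms with $s_i=0$,

$$S_-=\sum_{\rho_i<0}\frac{s_i^2}{S_-}\le\sum_{\rho_i<0}\frac{-\dot d_i}{2\sqrt{d_i}} .$$

Integration gives $\int S_-\,dt\le\sum_i\sqrt{d_i(0)}\le\sqrt n\,\|X_0\|_F$. □

**Proposition 2:** Inequality (3) holds for every $X_0\in\mathbb R^{n\times p}$.

*Proof:* Assume $\delta=\|X_0\|_2>0$, the other case being trivial. Define $w$ by (8), taking as nodes $0$, $\delta^2$ and the positive eigenvalues of $A$.

First, the cost of the additional node is estimated. It changes $\int\nu w$ only if $\gamma_{k+1}<\delta<\gamma_k$ for some $k$. In that case $\ell(x,\delta)-\ell(x,\gamma_{k+1})$ is nonincreasing in $x\ge0$, as its integrand shows. Comparing $x=\gamma_k$ with $x=\delta$ gives

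$$\ell(\gamma_k,\delta)+\ell(\delta,\gamma_{k+1})\le\ell(\gamma_k,\gamma_{k+1})+\ell(\delta,\delta).$$

Since $\ell(\delta,\delta)=\pi\delta/2$, in all cases

$$\int_0^\infty\nu w\,d\rho\le L^*+\tfrac\pi2p\,\delta .\tag{10}$$

Next, Lemma 3 is applied in two ways. If $\rho_i>\delta^2$, use $c=\delta^2$ and $\varepsilon=0$, which Lemma 1(a) permits. If $0<\rho_i<\delta^2$, use $c=0$ and $\varepsilon=\varepsilon(t)$, which Lemma 1(b) permits. This yields

$$\theta_is_i\le w(\rho_i)|\dot\rho_i|,\qquad 
\theta_i=\begin{cases}1,&\rho_i\ge\delta^2,\\ (1+\varepsilon(t)/\rho_i)^{-1/2},&0<\rho_i<\delta^2.\end{cases}$$

By (6) and the triangle inequality,

$$\|\dot X\|_F\le\sum_{\rho_i>0}w(\rho_i)|\dot\rho_i|+S_0+S_-,\qquad S_0^2=\sum_{0<\rho_i<\delta^2}(1-\theta_i)^2s_i^2 .\tag{11}$$

It remains to integrate $S_0$. For $x\ge0$, the inequalities $\sqrt{1+x}\le1+x/2$ and $x^{1/4}\le(3+x)/4$ give

$$1-(1+x)^{-1/2}\le\frac{x}{2+x}\le\frac25\,x^{3/4}.$$

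With $x=\varepsilon(t)/\rho_i$ and (6), it follows that

$$S_0^2\le\frac4{25}\,\varepsilon(t)^{3/2}\sum_{0<\rho_i<\delta^2}\frac{|\dot\rho_i|}{2\sqrt{\rho_i}} .$$

Now $\int_0^\infty\varepsilon^{3/2}dt=\delta$, and by (7) the integral of the sum is at most $p\delta$. The Cauchy–Schwarz inequality gives $\int S_0\,dt\le\frac25\sqrt p\,\delta$.

Integrating (11) and using (7), (10) and Lemma 4,

$$L(X_0)\le L^*+\big(\tfrac\pi2p+\tfrac25\sqrt p\big)\delta+\sqrt n\,\|X_0\|_F .$$

As $\frac\pi2+\frac25<2$, this proves (3). □

## IV. LONGEST TRAJECTORIES OF THE MINOR SUBSPACE FLOW

The value $L^*$ is approached by moving the columns one after another. Column $j$ leaves the origin along an eigenvector for the smallest positive eigenvalue of $A$. It then visits each larger eigenvalue in turn, along quarter ellipses, until it reaches $\gamma_ju_j$. The following proof constructs solutions that follow this route.

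**Theorem 1 (Worst-case length):** Under A1 and A2,

$$\sup_{X_0\in\Omega}L(X_0)=\limsup_{X_0\to0}L(X_0)=L^* .$$

*Proof:* The upper bounds follow from Propositions 1 and 2. For the lower bounds assume $m\ge1$, since otherwise $L^*=0$.

For $j\le\min(p,m)$, let $J_j$ consist of $j$ and all $k$ with $j<k\le m$ and $a_k<a_{k-1}$. The numbers $a_k$, $k\in J_j$, list the distinct values among $a_j,\dots,a_m$. For a large parameter $K$, let $B\in\mathbb R^{n\times p}$ have columns

$$b_j=\sum_{k\in J_j}\exp\!\Big(-K\big[(j-1)a_1a_k+\tfrac12a_k^2\big]\Big)u_k\tag{12}$$

for $j\le\min(p,m)$, and zero columns otherwise. Put $\Gamma=A_+^{1/2}$ and $X_0=\Gamma B$. As $K\to\infty$, $B\to0$. Hence $X_0\to0$, and $X_0\in\Omega$ for large $K$.

Let $E(t)=e^{At}B$ and $M=I+E^TE$. In (5) one has $Y=\Gamma E$ and $N=M-B^TB$. Since $M\succeq I$ and $\|EM^{-1/2}\|_2\le1$,

$$P(t)=\Gamma EM^{-1}E^T\Gamma+o(1)\tag{13}$$

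uniformly in $t$. The matrix $EM^{-1}E^T$ is the upper left block of the orthogonal projector onto the column space of $\left[\begin{smallmatrix}E\\ I\end{smallmatrix}\right]$.

For $j\le\min(p,m)$, call the numbers $a_k$, $k\in J_j$, together with $0$, the *levels* of column $j$. Attach the vector $(u_k,0)\in\mathbb R^{n+p}$ to level $a_k$ and the vector $(0,e_j)$ to level $0$. At time $t=K\tau+\sigma$, the coefficient of level $a$ in column $j$ of $\left[\begin{smallmatrix}E\\ I\end{smallmatrix}\right]$ is

$$\exp\!\Big(a\sigma+\tfrac K2\big[\tau_j^2-(a-\tau_j)^2\big]\Big),\qquad\tau_j=\tau-(j-1)a_1 .\tag{14}$$

For fixed $\tau$ and $\sigma$, the levels nearest to $\tau_j$ dominate as $K\to\infty$.

Fix $j$ and two consecutive levels $\beta<\alpha$ of column $j$, and choose $\tau$ so that $\tau_j=(\alpha+\beta)/2$. After normalisation, the columns have the following limits.

1. For $i<j$, $\tau_i>a_1$, so column $i$ tends to $(u_i,0)$.
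2. For $i>j$, $\tau_i<0$, so column $i$ tends to $(0,e_i)$.
3. Column $j$ tends to the combination of the vectors attached to $\alpha$ and $\beta$ with coefficients $\sin\phi$ and $\cos\phi$, where $\tan\phi=e^{(\alpha-\beta)\sigma}$.

These limits are orthonormal, so the projectors converge. By (13), $P(K\tau+\sigma)\to\bar X(\phi)\bar X(\phi)^T$, where

$$\bar X(\phi)=\big[\gamma_1u_1\ \cdots\ \gamma_{j-1}u_{j-1}\quad \sqrt\alpha\sin\phi\;u+\sqrt\beta\cos\phi\;u'\quad 0\ \cdots\ 0\big].$$

Here $u,u'$ are the eigenvectors attached to $\alpha,\beta$, and the term in $u'$ is absent if $\beta=0$. As $\sigma$ runs through $\mathbb R$, $\bar X$ traces an arc of length $\ell(\sqrt\alpha,\sqrt\beta)$.

To pass from $P$ to $X$, let $\|\cdot\|_*$ denote the sum of the singular values. Any $X,X'$ satisfy

$$\|X-X'\|_F^2\ge\operatorname{tr}P+\operatorname{tr}P'-2\|X^TX'\|_* .\tag{15}$$

The nonzero singular values of $X^TX'$ are the square roots of the nonzero eigenvalues of $PP'$. So the right side of (15) is a continuous function of $P$ and $P'$ alone. Equality holds for any two points of the arc, because $\bar X(\phi)^T\bar X(\phi')$ is diagonal and nonnegative.

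Inscribe a polygon in the arc. By (15), the length of the solution between the corresponding times has lower limit at least the length of the polygon. Different triples $(j,\beta,\alpha)$ have different values $\tau>0$, so their time intervals are disjoint for large $K$. Refining the polygons gives

$$\liminf_{K\to\infty}L(X_0)\ge\sum_{j=1}^{\min(p,m)}\ \sum_{k\ge j:\ \gamma_k>\gamma_{k+1}}\ell(\gamma_k,\gamma_{k+1})=L^*.\qquad\square$$

Negative eigenvalues of $A$ can add a further length proportional to $\|X_0\|$. The next proof uses widely separated eigenvalues, as in the lower bound of [9] for convex quadratics.

**Theorem 2 (Initial conditions of given size):** Fix $\mu>0$, $\delta>0$ and the $m$ eigenvalues of $C$ below $\mu$, and suppose $n-m\ge p$. Let $\bar L$ be the supremum of $L(X_0)$ over $\|X_0\|_2\le\delta$ and over all choices of the other eigenvalues in $[\mu,\infty)$. Then

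$$L^*+\sqrt{(n-m)p}\;\delta\ \le\ \bar L\ \le\ L^*+(\sqrt{np}+2p)\,\delta .$$

*Proof:* The upper bound follows from Proposition 2. For the lower bound, let $a_{m+j}=-K^j$ for $j=1,\dots,n-m$, and fix $0<\delta'<\delta$. By the Schur–Horn theorem [12], there is an orthogonal projector of size $n-m$ and rank $p$ with constant diagonal. Hence there is a matrix $W=\sum_ju_{m+j}h_j^T$ with $\|W\|_2=\delta'$ and $\|h_j\|=\delta'\sqrt{p/(n-m)}$. Take $X_0=\Gamma B+W$ with $B$ from (12), or $B=0$ if $m=0$. Then $\|X_0\|_2\le\delta$ for large $K$.

By Lemma 1, $X(t)$ is bounded independently of $K$. Variation of constants gives $X(t)=e^{At}X_0+O(t)$ on $[0,1]$, uniformly in $K$. Therefore

$$X(K^{-r-1/2})\to\sum_{j\le r}u_{m+j}h_j^T,\qquad r=0,\dots,n-m .$$

The length on $[0,1]$ is thus at least $\sum_j\|h_j\|-o(1)=\sqrt{(n-m)p}\,\delta'-o(1)$.

In (5), the presence of $W$ adds $e^{At}W$ to $Y$, and adds a matrix of norm at most $\delta^2/K$ to $N$. So (13) still holds uniformly for $t\ge1$. By the proof of Theorem 1, the length on $[1,\infty)$ is at least $L^*-o(1)$. Now let $K\to\infty$ and then $\delta'\to\delta$. □

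For fixed $m$ and $p$, the ratio of the two coefficients of $\delta$ tends to $1$ as $n\to\infty$.

## V. RELATION TO THE OJA SUBSPACE FLOW

Oja's flow

$$\dot Z=(I-ZZ^T)AZ\tag{16}$$

preserves the condition $Z^TZ=I$. Under this condition it is unchanged when a multiple of $I$ is added to $A$.

The flows can be written as $\dot X=AX-X(X^TX)$ and $\dot Z=AZ-Z(Z^TAZ)$. Both therefore move the column space according to $\mathcal S(t)=e^{At}\mathcal S(0)$. This section measures the path of $\mathcal S(t)$ by applying the Temple inequality argument of [10] to each Ritz value.

Let $\Theta(\mathcal S,\mathcal S')$ be the sum of the principal angles between two $p$-dimensional subspaces. It is a metric [13].

**Theorem 3:** Every solution of (16) with $Z(0)^TZ(0)=I$ satisfies

$$\int_0^\infty\|\dot Z\|_F\,dt\le\int_0^\infty\|\dot Z\|_*\,dt\le\frac\pi2\,p(n-p).\tag{17}$$

For every solution of (1) with $\operatorname{rank}X_0=p$ and all $0\le t_0<t_1<\cdots$, the column spaces satisfy

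$$\sum_r\Theta\big(\mathcal S(t_r),\mathcal S(t_{r+1})\big)\le\frac\pi2\,p(n-p).\tag{18}$$

For each $C$ with distinct eigenvalues, the constant is the least upper bound for both integrals in (17) and for the sum in (18).

*Proof:* Let $\omega_1\ge\dots\ge\omega_p$ be the eigenvalues of $Z^TAZ$, with orthonormal eigenvectors $g_j$. Put $z_j=Zg_j$ and $r_j=\dot Zg_j=(A-\omega_jI)z_j$. Since $\frac d{dt}Z^TAZ=2\dot Z^T\dot Z$, one has $\dot\omega_j=2\|r_j\|^2$ almost everywhere. In particular $r_j=0$ at almost all times when $\omega_j$ is an eigenvalue of $A$.

If $\omega_j$ lies strictly between consecutive eigenvalues $\beta<\alpha$ of $A$, then Temple's inequality reads

$$0\le z_j^T(A-\alpha I)(A-\beta I)z_j=\|r_j\|^2-(\alpha-\omega_j)(\omega_j-\beta).$$

Hence

$$\|r_j\|\le\frac{\dot\omega_j}{2\sqrt{(\alpha-\omega_j)(\omega_j-\beta)}} .$$

The right side integrates to at most $\pi/2$ across one gap. By Cauchy interlacing, $a_{n-p+j}\le\omega_j\le a_j$, so the monotone function $\omega_j$ meets at most $n-p$ gaps. As $\|\dot Z\|_*\le\sum_j\|r_j\|$, this proves (17).

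For (18), let $Z(0)$ be an orthonormal basis of $\mathcal S(0)$. The sines of the principal angles between $\mathcal S(t)$ and $\mathcal S(t+h)$ are the singular values of

$$(I-Z(t)Z(t)^T)Z(t+h)=h\dot Z(t)+O(h^2).$$

So $\mathcal S(t)$ has speed $\|\dot Z\|_*$ in the metric $\Theta$, and (18) follows from (17).

For sharpness, shift $A$ to be positive definite. Define $B$ by (12) with $J_j=\{j,\dots,n-p+j\}$ for $j=1,\dots,p$. It has rank $p$; let $\mathcal S(0)$ be its column space. Formula (14) describes the columns of $e^{At}B$, now without a level $0$.

Choose $\tau_j=(a_k+a_{k+1})/2$ with $j\le k<n-p+j$. The normalised column $i$ tends to $u_i$ for $i<j$ and to $u_{n-p+i}$ for $i>j$. Column $j$ tends to $\sin\phi\,u_k+\cos\phi\,u_{k+1}$. These vectors are orthonormal, and one of them turns through a right angle as $\sigma$ runs through $\mathbb R$. There are $p(n-p)$ pairs $(j,k)$, with distinct values of $\tau$. This proves sharpness in (18). The polygon argument based on (15) proves it in (17). □

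## VI. EXAMPLES

### A. Choice of the penalty parameter

If $\lambda_p<\mu\le\lambda_{p+1}$, then $L^*\le\frac\pi4p(p+1)\gamma_1$, independently of $n$. This lies in the range of $\mu$ for which the transformation of [1] to an Oja flow is not defined. If instead $\mu\to\infty$ and the eigenvalues are distinct, then

$$L^*\to p+\frac\pi2\Big(np-\frac{p(p+1)}2\Big).$$

For comparison, the greedy path associated with generic small initial conditions [14] adds the columns $\gamma_1u_1,\gamma_2u_2,\dots$ along straight segments. Its length $\gamma_1+\dots+\gamma_p$ tends to $p$.

### B. Subspace iteration

Let $T$ be symmetric positive definite and let $\mathcal S_{r+1}=T\mathcal S_r$ with $\dim\mathcal S_0=p$. Theorem 3 with $A=\log T$ shows that all principal angles between consecutive iterates, summed over the entire iteration, total at most $p(n-p)\pi/2$.

### C. Rectangular matrix factorisation

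For a rectangular matrix $D$, the gradient flow $\dot U=(D-UV^T)V$, $\dot V=(D-UV^T)^TU$ preserves the balance condition $U^TU=V^TV$. Under this condition it is (4) with

$$X=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\qquad A=\begin{bmatrix}0&D\\D^T&0\end{bmatrix}.$$

This $A$ is indefinite for every $D\ne0$. The length of $(U,V)$ is at most $\sqrt2$ times the right side of (3), where the nonzero $\gamma_k^2$ are the nonzero singular values of $D$.

## VII. CONCLUSION

The eigenvalues of the residual $A-XX^T$ move monotonically under the minor subspace flow, and at most $p$ of them cross any one spectral gap. On the attracting set, a crossing costs at most the length of a quarter ellipse. This gives the exact worst-case length (2), both on that set and near the origin, and leads to the bound (3) for all initial conditions.

It remains open whether the term $2p\|X_0\|_2$ in (3) can be removed. The results for (1) concern continuous time; no claim is made for the line search iterations of [1].
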